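# Completion of Partial Schur Forms in Pole Assignment of Descriptor Systems via Proportional Plus Derivative State Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** Schur methods assign poles one at a time, so an early choice may leave no way to finish. We determine when a partial Schur form can be completed by proportional plus derivative state feedback. For a strongly controllable system and a closed loop of index at most one, two rank inequalities are necessary and sufficient, whatever the order of the poles. They give a direct method that, in exact arithmetic, breaks down for no order. We also obtain necessary and sufficient conditions for completion with a prescribed Jordan structure, provided that every pole prescribed to be defective is controllable. These conditions can be decided with polynomially many arithmetic operations.

## 1 Introduction

Let

$$E\dot x(t)=Ax(t)+Bu(t),\qquad E,A\in\mathbb R^{n\times n},\quad B\in\mathbb R^{n\times m},\tag{1}$$

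be a descriptor system, and put $q=\operatorname{rank}[E\ B]$. A proportional plus derivative state feedback replaces $(A,E)$ by $(A+BF,E+BG)$. If (1) is strongly controllable (S-controllable) and $q-m\le r\le q$, then any self-conjugate list of $r$ finite poles can be assigned, with a regular closed loop of index at most one [2].

Building on [3,4], Guo [1] constructs a generalized real Schur form of the closed loop column by column. Each step minimizes, exactly or approximately, its contribution to a measure of departure from normality. The feasibility theorem [1, Theorem 6] asserts that, if all infinite poles are placed first, every later step has a usable solution. Some experiments in [1] give better results with the infinite poles last, but feasibility in that order is left unproved. Repeated poles and the order of the poles are also left for future work. These questions lead to the following problem.

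**Completion problem.** *Given the first $j$ columns of a Schur form and the remaining poles, decide whether the form can be completed with index at most one, or with prescribed Jordan blocks at every pole. If it can, choose the next columns so that it still can.*

When no columns are given, the attainable Jordan structures are known. Rosenbrock [6] treated standard systems (see also [8]), and Zagalak, Kučera and Loiseau [7] treated reachable descriptor systems under proportional plus derivative feedback. These theorems do not say which early choices are safe.

For controllable standard systems, [9] shows that part of the eigenvectors may be fixed without obstructing the placement of the other eigenvalues. The refined Schur method [5], also for standard systems, assigns equal poles consecutively and seeks large geometric multiplicities as it proceeds. Invariants of restrictions to controlled invariant subspaces are studied in [10,11]. Example 3 below shows that completion with a prescribed structure depends on more than the invariants of the system, the restriction and the quotient.

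We prove three results.

- For S-controllable systems, completion with index at most one is equivalent to two rank inequalities. Explicit rules preserve them in every order (Theorem 4). This settles the infinite-last question. It also shows that [1, Theorem 6] needs an extra hypothesis when $q<n$ and $r>q-m$ (Corollary 5).
- If every pole prescribed to be defective is controllable, completion with a prescribed Jordan structure is equivalent to a family of rank inequalities, decidable with polynomially many operations (Theorem 6). This covers all structures of index at most one for S-controllable systems, and diagonalizable structures without any controllability assumption.
- Under the same hypothesis, an attainable structure can be reached in any order of the poles. Each step needs one additional linear constraint, and almost every solution of the constrained step is safe (Theorem 7).

The main tool is a version for chains of Rado's theorem [12], whose classical form has been used to select eigenvectors, for instance in [13].

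Section 2 contains the preliminaries. Section 3 presents the steps, the theorems and the algorithm. Examples follow in Section 4, and conclusions in Section 5.

## 2 Notations and Preliminaries

We write $\mathcal N(M)$ and $\mathcal R(M)$ for the null space and range, $M^{-1}\mathcal X$ for a preimage, and $|k|$ for the sum of the entries of $k$. Real subspaces are identified with their complexifications. Arithmetic is exact.

Throughout, $B$ has full column rank and $\operatorname{rank}[E\ A\ B]=n$. Without the latter condition no closed loop is regular. Let $B=Q_1R$, with $[Q_1\ Q_2]$ orthogonal and $R$ nonsingular. Define

$$\hat A=Q_2^\top A,\qquad \hat E=Q_2^\top E,\qquad \mathcal K=\mathcal N(\hat E),\qquad \Gamma=Y^\top\hat A,$$

where the $n-q$ columns of $Y$ are a real basis of $\mathcal N(\hat E^\top)$.

A finite pole $\lambda$ is *controllable* if $\hat A-\lambda\hat E$ has full row rank. The pole $\infty$ is controllable if $\hat E$ has full row rank. The system is *S-controllable* if every $\lambda\in\mathbb C$ is controllable and $\mathcal R(E)+A\mathcal N(E)+\mathcal R(B)=\mathbb C^n$. In that case

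$$\mathcal R(\hat E)+\hat A\mathcal K=\mathbb C^{n-m}.\tag{2}$$

Hence $\Gamma\mathcal K=\mathbb C^{n-q}$, and

$$\dim\mathcal K=n-q+m,\qquad \dim\mathcal N(\Gamma)=q,\qquad \mathcal K+\mathcal N(\Gamma)=\mathbb C^n.\tag{3}$$

A *partial Schur form* of order $j$ is a real quadruple $(P,\Xi,S,T)$ with

$$P^\top P=I_j,\qquad \hat AP=\Xi S,\qquad \hat EP=\Xi T,$$

where $(S,T)$ is a regular upper quasi-triangular pair of order $j$. An *extension* appends columns to $P$ and $\Xi$, and has $(S,T)$ as its leading diagonal block. A *completion* is an extension of order $n$. The normalization of diagonal blocks in [1, Lemma 1] can be imposed on each new block and does not affect what follows.

To treat finite and infinite poles alike, fix a real $\omega$ that is not a pole under consideration. Put

$$C=\hat E,\qquad D=\hat A-\omega\hat E,\qquad W=S-\omega T,\qquad J=W^{-1}T.$$

We label a pole $\lambda$ by $\theta=1/(\lambda-\omega)$, with $\theta=0$ for $\lambda=\infty$. For finite $\lambda$ we have $C-\theta D=-\theta(\hat A-\lambda\hat E)$. Since $S-\lambda T=W(I-(\lambda-\omega)J)$, the Jordan blocks of $(S,T)$ at $\lambda$ have the same sizes as those of $J$ at $\theta$.

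Let $\mathcal P=\mathcal R(P)$, and let $\varphi$ be the operator on $\mathcal P$ with $\varphi P=PJ$. From $\Xi W=DP$ we get $C=D\varphi$ on $\mathcal P$.

**Lemma 1.** *A partial Schur form has a completion with a given Jordan structure if and only if some real $n\times n$ matrix $\Phi$ with that structure satisfies*

$$D\Phi=C,\qquad \Phi|_{\mathcal P}=\varphi.\tag{4}$$

*The remaining poles can then be put in any order, with conjugate pairs adjacent.*

**Proof.** The operator associated with a completion satisfies (4). Conversely, an ordered real Schur form of the operator induced by $\Phi$ on $\mathbb R^n/\mathcal P$ gives an orthogonal $P'=[P\ P_2]$ with $\Phi P'=P'J'$. Here $J'$ is quasi-triangular with leading block $J$. Put

$$W'=\operatorname{diag}(W,I),\quad T'=W'J',\quad S'=W'+\omega T',\quad \Xi'=DP'W'^{-1}.$$

Then $\Xi'T'=\hat EP'$ and $\Xi'S'=\hat AP'$, and the leading blocks are the given ones. ∎

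The next lemma is Rado's theorem for subspaces when all $h_i=1$. Its proof adapts the perturbation method of Geelen [14]; compare [15, Lemma 2.2].

**Lemma 2.** *Let $\mathcal V$ be a finite-dimensional complex space. For finitely many $i$, let $H_i\subseteq\mathcal V^{h_i}$ be a subspace closed under the shift*

$$(f_1,\dots,f_{h_i})\mapsto(0,f_1,\dots,f_{h_i-1}).$$

*Put $U_i(0)=\{0\}$, $U_i(k)=\{f_k:f\in H_i\}$ and $h=\sum h_i$. There are $f^i\in H_i$ whose $h$ components are linearly independent if and only if*

$$\dim\sum_iU_i(k_i)\ge|k|\qquad\text{for all }k\text{ with }0\le k_i\le h_i.\tag{5}$$

*Given bases of the $H_i$, polynomially many arithmetic operations find either such $f^i$ or a $k$ violating (5).*

**Proof.** The shift shows that $U_i(k)$ increases with $k$, which gives necessity.

Let $\mathcal F(k)$ be the indexed family $(f^i_l)_{l\le k_i}$. Start from $k=0$ and arbitrary $f^i$, say zero. Raise one $k_i$ by one at a time, and restore independence after each raise as follows.

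Suppose that $\mathcal F(k)$ has rank $|k|-1$. It satisfies a relation $\sum\gamma_{il}f^i_l=0$, unique up to a scalar. The support of $\gamma$ consists exactly of the positions whose deletion leaves an independent family. Let $k'_i$ be the largest $l$ with $\gamma_{il}\ne0$, or $0$ if there is none. The span $\mathcal S$ of $\mathcal F(k')$ has dimension $|k'|-1$. For $w\in H_i$, put $y_i(w)=\sum_{l\le k'_i}\gamma_{il}w_l$.

Suppose first that $y_i(H_i)\subseteq\mathcal S$ for every $i$. For $1\le s\le k'_i$, apply this to $w$ shifted $k'_i-s$ times. It follows that $\gamma_{ik'_i}w_s$, plus a combination of $w_1,\dots,w_{s-1}$, lies in $\mathcal S$. By induction $U_i(k'_i)\subseteq\mathcal S$ for all $i$, so $k'$ violates (5).

Otherwise choose a basis element $w$ of some $H_i$ with $y_i(w)\notin\mathcal S$, and replace $f^i$ by $f^i+\varepsilon w$. For small $\varepsilon\ne0$ the following hold.

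- The family $\mathcal F(k')$ is independent. Indeed, its span contains $y_i(w)$ and $|k'|-1$ vectors close to a basis of $\mathcal S$.
- Deleting any position in the old support still makes $\mathcal F(k)$ independent.

These are at most $h+1$ conditions. Each is ensured by the nonvanishing of a nonzero polynomial in $\varepsilon$ of degree at most $h$. So one of $\varepsilon=1,\dots,h(h+1)+1$ meets them all.

Now either $\mathcal F(k)$ is independent, or its unique relation has a support that contains the old support and a position outside $\mathcal F(k')$. The support therefore grows strictly. At most $h$ replacements follow each of the $h$ raises. ∎

**Note 1.** Suppose that a complex space carries a conjugation, and that a complex polynomial of degree at most $h$ is nonzero at $f=f'+\mathrm if''$, where $f',f''$ are self-conjugate. Then it is nonzero at $f'+\tau f''$ for some $\tau\in\{0,\dots,h\}$. We use this to obtain real feedback.

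## 3 Completing the generalized real Schur form

### 3.1 The parametric solution

A completion gives a feedback as in [1]. Since $\Xi[S\ T]=[\hat AP\ \hat EP]$ has full row rank, so does $\Xi$. Let the rows of $Y_0$ be an orthonormal basis of $\mathcal N(\Xi)$. Then $X=Q_1Y_0+Q_2\Xi$ is nonsingular, and

$$F=R^{-1}Q_1^\top(XSP^\top-A),\qquad G=R^{-1}Q_1^\top(XTP^\top-E)\tag{6}$$

give $(A+BF,E+BG)=(XSP^\top,XTP^\top)$.

To append a pole $\lambda=\epsilon_1/\epsilon_2$ to a partial form, one chooses $(p,\xi,v_S,v_T)$ with

$$\hat Ap=\Xi v_S+\epsilon_1\xi,\qquad \hat Ep=\Xi v_T+\epsilon_2\xi,\qquad P^\top p=0.\tag{7}$$

Let $\mathcal Z$ be the solution space, taken over $\mathbb R$ for a real or infinite pole and over $\mathbb C$ otherwise. The null space in [1] has $m$ further dimensions, because its unknown is $x$ with $\xi=Q_2^\top x$.

For a real or infinite pole, a solution is *admissible* if $p\ne0$. It is then scaled and appended. For a non-real pole, it is admissible if $\operatorname{Re}p$ and $\operatorname{Im}p$ are independent. Multiplication by a scalar makes these two vectors orthogonal, and the normalized real and imaginary parts give two new columns.

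Put $\eta=\epsilon_1-\omega\epsilon_2$, so that $\theta=\epsilon_2/\eta$. Eliminating $\xi$ from (7) gives

$$(C-\theta D)p=DPu,\qquad u=\eta^{-1}W^{-1}(\epsilon_1v_T-\epsilon_2v_S).\tag{8}$$

An admissible step extends $\varphi$ by $p\mapsto\theta p+Pu$, together with the conjugate rule if $\theta$ is non-real. Every pair $(p,u)$ with $P^\top p=0$ and $(C-\theta D)p=DPu$ arises from (7): take $v_T=Wu$, $v_S=\omega v_T$ and $\xi=Dp/\eta$.

If $a$ finite and $b$ infinite poles remain, so that $j+a+b=n$, define

$$s_1=\operatorname{rank}(\hat EP)+a-(q-m),\qquad s_2=\operatorname{rank}(\Gamma P)+b-(n-q).\tag{9}$$

The rules in Sections 3.2 and 3.3 are designed to keep both numbers nonnegative.

Let the orthonormal columns of $Z$ span the components $(p,v_S,v_T)$ of the solutions allowed in a step. Let $Z_1$ be the block of rows belonging to $p$. A step is specified by a coefficient vector $z$.

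For a nonzero matrix $N$, let $\operatorname{lead}(N)$ be a leading right singular vector, with one exception taken from [4]. If the pole is non-real and $\operatorname{rank}N\ge2$, let $\operatorname{lead}(N)$ be a nonzero combination $z$ of two leading right singular vectors with $(Nz)^\top(Nz)=0$. The real and imaginary parts of $Nz$ are then orthogonal and have the same nonzero length.

### 3.2 Assigning an infinite pole

We allow only solutions with $v_T\in\mathcal R(T)$. If $\operatorname{ind}_\infty(S,T)\le1$, this is exactly the condition that the extended pair has index at most one, since it says that the rank of $T$ does not grow.

If $s_2>0$, take $z=\operatorname{lead}(Z_1)$. If $s_2=0$, take $z=\operatorname{lead}(\Pi_\Gamma\Gamma Z_1)$, where $\Pi_\Gamma$ is the orthogonal projector onto $\mathcal R(\Gamma P)^\perp$.

### 3.3 Assigning a finite pole

Let $\Pi_E$ be the orthogonal projector onto $\mathcal R(\hat EP)^\perp$, and put $\tilde Z=\Pi_E\hat EZ_1$.

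**Case i (real pole).** If $s_1>0$, take $z=\operatorname{lead}(Z_1)$. This is the choice of [1], which minimizes $(\|v_S\|^2+\|v_T\|^2)/\|p\|^2$. If $s_1=0$, take $z=\operatorname{lead}(\tilde Z)$.

**Case ii (conjugate pair).** If $s_1\ge2$, take $z=\operatorname{lead}(Z_1)$. Otherwise take $z=\operatorname{lead}(\tilde Z)+\tau\operatorname{lead}(Z_1)$, with the first $\tau\in\{0,\dots,4\}$ for which the step is admissible and

$$\operatorname{rank}\bigl(\Pi_E\hat E\,[\operatorname{Re}p\ \ \operatorname{Im}p]\bigr)\ge2-s_1.\tag{10}$$

### 3.4 Assigning a pole with prescribed Jordan blocks

For each distinct pole $\theta$, prescribe block sizes $\nu^\theta_1\ge\nu^\theta_2\ge\cdots$. Conjugate poles have the same sizes, and all the sizes sum to $n$. Superscripts are omitted when $\theta$ is fixed. We assume:

**(H)** Every pole with $\nu_1\ge2$ is controllable.

Put $d=\nu_1$ and $g=\dim\mathcal N(C-\theta D)$. Let $\mu_1\ge\mu_2\ge\cdots$ be the block sizes of $\varphi$ at $\theta$. A completion clearly requires that

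$$\text{every pole of }\varphi\text{ is prescribed},\qquad \mu_1\le d,\qquad \nu\text{ has at most }g\text{ parts}.\tag{11}$$

Assume (11), and pad $\mu$ and $\nu$ with zeros to length $g$.

A *chain* at $\theta$ is a sequence $(z_1,\dots,z_d)$ with

$$(C-\theta D)z_1=0,\qquad (C-\theta D)z_k=Dz_{k-1}\quad(2\le k\le d).$$

Jordan chains of $\varphi$ satisfy these equations, and by (H) they can be prolonged to length $d$. We can therefore choose $g$ chains $z_l=(z_{l,1},\dots,z_{l,d})$ with two properties:

- the vectors $z_{l,1}$ are a basis of $\mathcal N(C-\theta D)$;
- the vectors $z_{l,k}$ with $k\le\mu_l$ are a Jordan basis of the root space of $\varphi$ at $\theta$.

For an integer array $\rho=(\rho_i^\theta)$ with $0\le\rho_i^\theta\le\nu_1^\theta-\nu_i^\theta$, define

$$c_l^\theta(\rho)=\min_{1\le i\le g}\bigl\{\rho_i^\theta+\max(\mu_l^\theta,\nu_i^\theta)\bigr\}.\tag{12}$$

The term $i=1$ shows that $c_l^\theta(\rho)\le d$. Let $V(\rho)$ be the matrix whose columns are all $z^\theta_{l,k}$ with $k\le c_l^\theta(\rho)$, over all $\theta$ and $l$. Theorem 6 decides completion from these matrices.

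To append a copy of a pole $\theta$ that is not yet exhausted, let $\kappa\le d$ be the least positive integer with

$$\dim\mathcal N\bigl((J-\theta I)^\kappa\bigr)<\sum_i\min(\nu_i,\kappa).$$

Let $\mathcal Z_\kappa\subseteq\mathcal Z$ be the subspace defined by

$$u\in\mathcal R(J-\theta I)+\mathcal N\bigl((J-\theta I)^{\kappa-1}\bigr).\tag{13}$$

Thus eigenvectors are added first, then root vectors of grade two, and so on, as in the staircase form of [5]. Here other poles may be interleaved freely.

### 3.5 Supporting Theorems

**Lemma 3.** *Let (1) be S-controllable. If a subspace $\mathcal W$ satisfies $C\mathcal W\subseteq D\mathcal W$ and $\dim D\mathcal W\le\dim\mathcal W-m$, then $\mathcal N(\Gamma)\subseteq\mathcal W$.*

**Proof.** The matrix $D$ has full row rank, so $\dim\mathcal N(D)=m$. The hypothesis forces $\mathcal N(D)\subseteq\mathcal W$. Hence $D$ induces a bijection $\bar D:\mathbb C^n/\mathcal W\to\mathbb C^{n-m}/D\mathcal W$.

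Let $\bar C$ be the map induced by $C$, and put $\Theta=\bar D^{-1}\bar C$. For each $\theta\ne0$ the map $\Theta-\theta I$ is onto, so $\Theta$ is nilpotent. By (2), $\mathcal R(\Theta)+\mathcal N(\Theta)$ is the whole quotient. Therefore $\mathcal R(\Theta)=\mathcal R(\Theta^2)$, which gives $\Theta=0$.

Thus $\mathcal R(C)\subseteq D\mathcal W$. Since $Y^\top D=\Gamma$, we conclude that $\mathcal N(\Gamma)=D^{-1}\mathcal R(C)\subseteq\mathcal W$. ∎

**Theorem 4.** *Let (1) be S-controllable, and let $\mathfrak L$ be a self-conjugate list of $n$ poles. Consider a partial Schur form with $\operatorname{ind}_\infty(S,T)\le1$ whose poles are a sublist of $\mathfrak L$, in any order. Call it completable if it has a completion with spectrum $\mathfrak L$ and index at most one.*

*(a) The form is completable if and only if $s_1\ge0$ and $s_2\ge0$.*

*(b) For a finite pole, $\dim\mathcal Z=m+j$ and $\operatorname{rank}Z_1=m-j+\operatorname{rank}\Xi$.*

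*(c) Suppose that the form is completable, and take any remaining pole next. An admissible step, with $v_T\in\mathcal R(T)$ for an infinite pole, preserves completability exactly when:*

- *$s_2>0$ or $\Gamma p\notin\mathcal R(\Gamma P)$, for an infinite pole;*
- *$s_1>0$ or $\hat Ep\notin\mathcal R(\hat EP)$, for a finite real pole;*
- *(10) holds, for a conjugate pair.*

*These steps form an open dense subset of the allowed solution space, and the rules of Sections 3.2 and 3.3 select one of them.*

**Proof.** By (3),

$$\dim(\mathcal P+\mathcal K)=n-a+s_1,\qquad \dim(\mathcal P+\mathcal N(\Gamma))=n-b+s_2.\tag{14}$$

*Necessity in (a).* Let $\Phi$ satisfy (4), with $0$ semisimple. Then $\mathbb C^n=\mathcal N(\Phi)\oplus\mathcal R(\Phi)$, and the invariant subspace $\mathcal P$ splits accordingly. So

$$\dim(\mathcal P+\mathcal N(\Phi))=n-a,\qquad \dim(\mathcal P+\mathcal R(\Phi))=n-b.$$

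From $D\Phi=C$ we get $\mathcal N(\Phi)\subseteq\mathcal K$ and $\Gamma\Phi=0$. Now (14) gives $s_1,s_2\ge0$.

*Sufficiency in (a).* Suppose that $a_\theta$ copies of the finite pole $\theta\ne0$ remain. Let $H_\theta$ consist of the sequences $(y_1,\dots,y_{a_\theta})$ with

$$(C-\theta D)y_k\in Dy_{k-1}+D\mathcal P,\qquad y_0=0.\tag{15}$$

This space is closed under the shift. Since $C-\theta D$ is onto, the $k$th components fill the $k$th space of the increasing Wong sequence

$$\mathcal U_\theta(0)=\mathcal P,\qquad \mathcal U_\theta(k)=(C-\theta D)^{-1}D\,\mathcal U_\theta(k-1).$$

We apply Lemma 2 in $\mathbb C^n/\mathcal P$ to the images of the $H_\theta$ and to $b$ copies of the image of $\mathcal K$. For $\mathcal W_0=\mathcal P$ or $\mathcal W_0=\mathcal P+\mathcal K$, put

$$\mathcal W(k)=\mathcal W_0+\sum_\theta\mathcal U_\theta(k_\theta).$$

It suffices to show that $\dim\mathcal W(k)\ge j+|k|$ in the first case, and $\dim\mathcal W(k)\ge j+b+|k|$ in the second. Here $|k|\le a$.

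We claim that if raising some $k_\theta$ by one does not enlarge $\mathcal W=\mathcal W(k)$, then $\mathcal N(\Gamma)\subseteq\mathcal W$. Clearly $C\mathcal W\subseteq D\mathcal W$. Moreover, $(C-\theta D)\mathcal W$ contains each of the following spaces.

- It contains $D\mathcal U_\theta(k_\theta)$, and hence $D\mathcal P$, because $\mathcal U_\theta(k_\theta+1)\subseteq\mathcal W$.
- In the second case it contains $D\mathcal K=(C-\theta D)\mathcal K$.
- For $\theta'\ne\theta$ it contains $D\mathcal U_{\theta'}(l)$ for all $l\le k_{\theta'}$. This follows by induction on $l$ from $(\theta'-\theta)Dy=(C-\theta D)y-(C-\theta'D)y$.

So $D\mathcal W\subseteq(C-\theta D)\mathcal W$. Also $\mathcal W$ contains the $m$-dimensional space $\mathcal N(C-\theta D)$. Thus $\dim D\mathcal W\le\dim\mathcal W-m$, and Lemma 3 proves the claim.

Consequently

$$\dim\mathcal W(k)\ge\min\{\dim\mathcal W_0+|k|,\ \dim(\mathcal W_0+\mathcal N(\Gamma))\}.$$

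In the first case, (14) and $s_2\ge0$ bound the right side below by $\min\{j+|k|,j+a\}$. In the second, (3), (14) and $s_1\ge0$ bound it below by $\min\{j+b+|k|,n\}$. Both required inequalities follow.

We obtain sequences (15) and $b$ vectors of $\mathcal K$ that complete $P$ to a basis. By Note 1, applied to the determinant of this basis, the choice can be made self-conjugate. Define $\Phi=\varphi$ on $\mathcal P$ and $\Phi=0$ on the $b$ vectors. On the sequences put

$$\Phi y_k=\theta y_k+y_{k-1}+p_k,$$

where the $p_k\in\mathcal P$ are chosen self-conjugately with $Dp_k=(C-\theta D)y_k-Dy_{k-1}$. Then $\Phi$ is real, satisfies (4) and has the required spectrum. The dimension of its null space equals the number of infinite poles, so $0$ is semisimple. Lemma 1 finishes (a).

*Part (b).* The space $(C-\theta D)^{-1}D\mathcal P$ contains $\mathcal P$ and has dimension $m+\operatorname{rank}\Xi$. By (8), $p$ ranges over the orthogonal complement of $\mathcal P$ in it. For fixed $p$, the pair $(v_S,v_T)$ has $2j-\operatorname{rank}\Xi$ degrees of freedom, and it determines $\xi$. This gives both formulas.

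*Part (c).* In an allowed infinite step, $\hat Ep=\Xi v_T\in\mathcal R(\hat EP)$, so $s_1$ is unchanged. In a finite step, multiplying (8) by $Y^\top$ gives $-\theta\Gamma p=\Gamma Pu$, so $s_2$ is unchanged. The stated conditions say precisely that the other number remains nonnegative. The characterization therefore follows from (a).

Such a step exists, because Lemma 1 lets us order a completion with the chosen pole next. Admissibility and the rank conditions each say that certain minors do not all vanish. The set of such steps is therefore open and dense.

Existence also shows that every matrix to which $\operatorname{lead}$ is applied is nonzero. This justifies the rules for real and infinite poles.

For a conjugate pair, suppose that some vector in $\mathcal R(N)$ has independent real and imaginary parts. Then so does $N\operatorname{lead}(N)$. For $\operatorname{rank}N\ge2$ this holds by construction, and for $\operatorname{rank}N=1$ all nonzero vectors in $\mathcal R(N)$ are proportional. Hence $\operatorname{lead}(Z_1)$ is admissible, and $\operatorname{lead}(\tilde Z)$ satisfies (10) when $s_1\le1$. On the line used in Case ii, each of the two requirements is ensured by a nonzero polynomial in $\tau$ of degree at most two. One of five values meets both. ∎

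For $j=0$, part (a) reduces to the condition $q-m\le r\le q$ of [2].

**Corollary 5.** *Let (1) be S-controllable, and let $\mathfrak L$ have $r$ finite poles, with $q-m\le r\le q$. Write $P_j$ for the matrix $P$ of order $j$.*

*(a) Suppose that the infinite poles are placed first, with $\mathcal R(P_{n-r})\subseteq\mathcal K$. If*

$$\operatorname{rank}(\Gamma P_{n-r})=n-q,\tag{16}$$

*then every subsequent sequence of admissible steps can be continued to a completion. Otherwise none can. Condition (16) holds for all choices of $P_{n-r}$ if and only if $q=n$ or $r=q-m$.*

*(b) Suppose that the infinite poles are placed last. Every finite step has an admissible solution, whatever the earlier choices. The process can be finished with index at most one if and only if $\operatorname{rank}(\hat EP_r)=q-m$. This condition is automatic when $r\ge q-1$.*

**Proof.** (a) Once $b=0$, (14) gives $s_1=\dim(\mathcal P+\mathcal K)-j\ge0$, while $s_2$ stays constant. So (16) decides completability at every later stage.

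If $q=n$, condition (16) is vacuous. If $r=q-m$, then $\mathcal R(P_{n-r})=\mathcal K$ and (16) holds. In the other cases, the preimage in $\mathcal K$ of a hyperplane of $\mathbb R^{n-q}$ has dimension $n-q+m-1\ge n-r$. Choosing $P_{n-r}$ in this preimage violates (16).

(b) During the finite steps, $\mathcal P\subseteq\mathcal N(\Gamma)$. Consider the list obtained by replacing $q-r$ infinite poles with finite real poles other than $\omega$. For this list, $s_2=0$ and $s_1=m-\dim(\mathcal P\cap\mathcal K)$. The latter is nonnegative, since (3) gives $\dim(\mathcal N(\Gamma)\cap\mathcal K)=m$. Theorem 4 therefore supplies each finite step, and it settles the case $r=q$.

For the original list at $j=r$, we have $s_2=q-r\ge0$ and $s_1=\operatorname{rank}(\hat EP_r)-(q-m)$. This gives the criterion.

Finally, let $r=q-1$ and suppose that $s_1<0$. Since $\varphi$ is invertible, $D\mathcal P=C\mathcal P$, and this space has dimension at most $r-m$. Lemma 3 gives $\mathcal N(\Gamma)\subseteq\mathcal P$, contradicting $r<q$. ∎

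**Theorem 6.** *Assume (H) and (11). A partial Schur form has a completion with the block sizes $\nu^\theta$ if and only if*

$$\dim\mathcal N(V(\rho))\le|\rho|\qquad\text{for all }\rho\text{ with }0\le\rho_i^\theta\le\nu_1^\theta-\nu_i^\theta.\tag{17}$$

*A number of arithmetic operations polynomial in $n$ suffices to find either a matrix $\Phi$ satisfying (4) with these block sizes, or an array $\rho$ violating (17).*

**Proof.** *Step 1: completions as submodules.* Let $\Omega_\theta$ be the space of all chains at $\theta$. Define

$$t(z_1,\dots,z_d)=(0,z_1,\dots,z_{d-1}),\qquad \pi(z_1,\dots,z_d)=z_d.$$

Then $C\pi=D\pi(\theta+t)$.

The first nonzero vector of a chain lies in $\mathcal N(C-\theta D)$. Subtracting combinations of shifted chosen chains removes these vectors one at a time. Hence $\Omega_\theta$ is a free module over $\Lambda=\mathbb C[t]/(t^d)$, with basis the $g$ chosen chains $z_l$. Moreover $\pi(t^{d-k}z_l)=z_{l,k}$. Extend $\pi$ linearly to $\Omega=\bigoplus_\theta\Omega_\theta$, and note that $\dim\Omega=\sum_\theta gd\le n^2$.

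For a root vector $y$ of $\varphi$ at $\theta$, put

$$\iota_\varphi(y)=\bigl((\varphi-\theta)^{d-1}y,\dots,(\varphi-\theta)y,y\bigr).$$

Then $\pi\iota_\varphi y=y$ and $\iota_\varphi(\varphi-\theta)=t\iota_\varphi$. The image of $\iota_\varphi$ is

$$M_\theta=\bigoplus_l t^{d-\mu_l}\Lambda z_l.$$

A matrix $\Phi$ as required exists if and only if there is a self-conjugate family of submodules $L_\theta\subseteq\Omega_\theta$ such that

$$M_\theta\subseteq L_\theta,\qquad t|_{L_\theta}\text{ has block sizes }\nu^\theta,\qquad \pi:\bigoplus_\theta L_\theta\to\mathbb C^n\text{ is bijective}.\tag{18}$$

Indeed, given $\Phi$, take $L_\theta$ to be the image of its root space under $\iota_\Phi$. Given the $L_\theta$, define $\Phi\pi z=\pi(\theta+t)z$ for $z\in L_\theta$.

*Step 2: a linear parametrization.* Put

$$h_i=d-\nu_i,\qquad \mathcal G_{\theta,i}=M_\theta+\mathcal N(t^{\nu_i})=M_\theta+t^{h_i}\Omega_\theta.$$

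Let $f_{\theta,i}$ range over the linear functionals on $\Omega$ that vanish on $\mathcal G_{\theta,i}$ and on the other summands of $\Omega$. In particular $f_{\theta,i}t^{h_i}=0$. With $\pi_1,\dots,\pi_n$ denoting the coordinates of $\pi$, consider the family

$$\pi_1,\dots,\pi_n,\qquad f_{\theta,i}t^k\quad(\text{all }\theta,\ 1\le i\le g,\ 0\le k<h_i).\tag{19}$$

It has exactly $\dim\Omega$ members. We claim that (18) is solvable if and only if some choice makes (19) independent.

By the Smith normal form over $\mathbb C[[t]]$, every submodule of $\Omega_\theta$ equals $\bigoplus_i t^{h'_i}\Lambda w_i$ for some module basis $(w_i)$ and some $0\le h'_i\le d$. Its block sizes are $d-h'_i$, and those of the quotient are $h'_i$.

Given (18), we may thus write $L_\theta=\bigoplus_i t^{h_i}\Lambda w_i$. Let $f_{\theta,i}$ extract the coefficient of $t^{h_i-1}w_i$, and let it be zero if $h_i=0$. This functional vanishes on $\mathcal G_{\theta,i}$. The common kernel of the $f_{\theta,i}t^k$ is $\bigoplus L_\theta$, on which $\pi$ is injective. So (19) is independent.

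Conversely, suppose that (19) is independent. By Note 1 we may take the choice to be self-conjugate. Let $L_\theta$ be the common kernel in $\Omega_\theta$ of the $f_{\theta,i}t^k$. It is a submodule containing $M_\theta$. These functionals form a Jordan basis of the dual of $\Omega_\theta/L_\theta$, with block sizes $h_i$. Hence $L_\theta$ has block sizes $\nu_i$. Independence of (19) makes $\pi$ injective on the $n$-dimensional space $\bigoplus L_\theta$. This proves the claim.

*Step 3: the inequalities.* Apply Lemma 2 in the dual of $\Omega$. Use the $n$ spaces $\mathbb C\pi_s$, each of length one, and the shift-closed spaces

$$H_{\theta,i}=\{(ft^{h_i-1},\dots,ft,f):f\text{ is an allowed }f_{\theta,i}\}.$$

Only inequalities (5) that include all the $\pi_s$ are needed. Omitting one lowers the right side by one and the left side by at most one.

The space $U_{\theta,i}(h_i-\rho_i)$ is the annihilator, in the dual of $\Omega_\theta$, of $(t^{\rho_i})^{-1}\mathcal G_{\theta,i}$. This preimage has the basis

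$$t^{d-k}z_l,\qquad 1\le l\le g,\quad 1\le k\le\min\{d,\ \rho_i+\max(\mu_l,\nu_i)\}.$$

The intersection of the preimages over $i$ has the basis $t^{d-k}z_l$ with $k\le c_l(\rho)$. In these bases the restriction of $\pi$ has matrix $V(\rho)$. So (5) reads

$$\dim\Omega-\dim\mathcal N(V(\rho))\ \ge\ n+\sum_{\theta,i}(h_i-\rho_i)\ =\ \dim\Omega-|\rho|,$$

which is (17).

All the spaces are obtained by linear algebra in polynomial dimension. The complexity statement follows from Lemma 2 and Note 1. A violated inequality remains violated when the missing $\pi_s$ are added, so it yields an array $\rho$. ∎

**Note 2.** If all prescribed blocks have size one, (H) is vacuous and the classical Rado theorem suffices. A diagonalizable partial form whose poles are a sublist of $\mathfrak L$ has a diagonalizable completion exactly when

$$\dim\Bigl(\mathcal P+\sum_{\theta\in I}\mathcal N(C-\theta D)\Bigr)\ge j+\sum_{\theta\in I}a_\theta$$

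for every set $I$ of distinct poles, where $a_\theta$ counts the remaining copies. For $j=0$ and a reachable system, Theorem 6 describes the same structures as [7]. Its new content is the case of given columns.

**Theorem 7.** *Assume (H), and suppose that a partial Schur form has a completion with block sizes $\nu^\theta$. Take any pole that is not exhausted. There is a nonzero homogeneous polynomial $\chi$ in the real coordinates of $\mathcal Z_\kappa$, of degree at most $n^2+1$, with the following property. Every $\zeta\in\mathcal Z_\kappa$ with $\chi(\zeta)\ne0$ is admissible, and the extended form still has a completion with the prescribed block sizes.*

*Polynomially many arithmetic operations suffice to evaluate $\chi$ and to find $\zeta^0$ with $\chi(\zeta^0)\ne0$.*

**Proof.** Take self-conjugate functionals making (19) independent, with their submodules $L_\theta$ and matrix $\Phi$. Fix the pole $\theta$ to be appended. Choices below are real if $\theta$ is real.

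On the subspace in (13), choose a linear map $u\mapsto\alpha(u)$ such that

$$u+(J-\theta I)\alpha(u)\in\mathcal N\bigl((J-\theta I)^{\kappa-1}\bigr).$$

For $\zeta\in\mathcal Z_\kappa$, put

$$y=p+P\alpha(u),\qquad y'=P\bigl(u+(J-\theta I)\alpha(u)\bigr).$$

By (8), $(C-\theta D)y=Dy'$. Since $\kappa\le d$, there is a unique chain $z=z(\zeta)\in\Omega_\theta$ with $\pi z=y$ and $tz=\iota_\varphi(y')$. It depends linearly on $\zeta$, and it satisfies $tz\in M_\theta$ and $t^\kappa z=0$.

By the minimality of $\kappa$,

$$\mathcal N\bigl((\Phi-\theta I)^{\kappa-1}\bigr)\subseteq\mathcal P,\qquad \mathcal N\bigl((\Phi-\theta I)^{\kappa}\bigr)\not\subseteq\mathcal P.$$

Take a vector of the second null space outside $\mathcal P$, and let $p^0$ be its component orthogonal to $\mathcal P$. Then $(\Phi-\theta I)p^0=Pu^0$ for some $u^0$ satisfying (13). By Section 3.1, this pair gives an element $\zeta^0\in\mathcal Z_\kappa$. Its chain is

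$$z^0=\iota_\Phi\bigl(p^0+P\alpha(u^0)\bigr)\in L_\theta\setminus M_\theta.$$

Since $L_\theta\cap\mathcal N(t^{\kappa-1})\subseteq M_\theta$, we have $z^0\notin M_\theta+\mathcal N(t^{\kappa-1})$. Choose a functional $\psi$ that vanishes on this sum and on the other summands of $\Omega$, with $\psi(z^0)=1$.

For each $i$ with $\nu_i<\kappa$, replace $f_{\theta,i}$ by

$$\psi(z)f_{\theta,i}-f_{\theta,i}(z)\psi.$$

This functional vanishes on $\mathcal G_{\theta,i}$ and at $z$. For $z=z^0$ it equals the original one. When $\nu_i\ge\kappa$ no change is needed, because $z\in\mathcal N(t^{\nu_i})\subseteq\mathcal G_{\theta,i}$. If $\theta$ is non-real, make the conjugate replacements at $\bar\theta$.

Let $\chi(\zeta)$ be $\psi(z)$ times the determinant of the modified family (19). It is homogeneous of degree at most $n^2+1$, and $\chi(\zeta^0)\ne0$.

Suppose that $\chi(\zeta)\ne0$. Step 2 of the preceding proof gives submodules satisfying (18), and hence a matrix $\Phi'$. The submodule at $\theta$ contains $z$, because the modified functionals vanish at $z$ and $tz\in M_\theta$. Thus $\Phi'y=\theta y+y'$, or equivalently

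$$\Phi'p=\theta p+Pu.$$

Since $\psi(z)\ne0$, we have $z\notin M_\theta$, and the injectivity in (18) gives $y\notin\mathcal P$. So $p\ne0$. For non-real $\theta$, the classes of $p$ and $\bar p$ modulo $\mathcal P$ are eigenvectors for distinct eigenvalues, and so they are independent. The step is therefore admissible, and $\Phi'$ completes it by Lemma 1.

Beyond the computation in Theorem 6, the construction uses only linear algebra in polynomial dimension. ∎

### 3.6 Algorithm

The input is the system and an ordered list $\mathfrak L$, with conjugate pairs adjacent. We require one of two settings:

- **(I)** The system is S-controllable, $q-m\le r\le q$, and index at most one is sought.
- **(II)** Block sizes are prescribed that satisfy (H), and (11) and (17) hold for the empty form.

**Algorithm.**

1. Start with the empty form.
2. For the next pole or conjugate pair, compute the solution space of (7).
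3. In setting (I), select a solution by Section 3.2 or 3.3.
4. In setting (II), restrict to $\mathcal Z_\kappa$ and let $\zeta$ be the solution specified by $\operatorname{lead}(Z_1)$. Select $\zeta+\tau\zeta^0$ with real $\tau$ and $\chi(\zeta+\tau\zeta^0)\ne0$, taking $\tau=0$ if possible.
5. Append the new columns. Return to step 2 if poles remain.
6. Compute $F$ and $G$ from (6).

In step 4, homogeneity shows that $\chi(\zeta+\tau\zeta^0)$ has leading coefficient $\chi(\zeta^0)\ne0$ as a polynomial in $\tau$. One of any $n^2+2$ values therefore works. By Theorems 4, 6 and 7, the algorithm reaches the required closed loop for every order of the poles. In setting (I), each step uses a bounded number of singular value decompositions of size $O(n)$.

## 4 Examples

The examples are exact, and $e_i$ denotes a coordinate vector.

**Example 1 (infinite poles first).** Let $E=\operatorname{diag}(1,0)$, $A=\operatorname{diag}(0,1)$ and $B=e_1$. This system is S-controllable. We have $q=1$, $\hat E=[0\ 0]$ and $\hat A=\Gamma=[0\ 1]$. Take $r=1$.

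Algorithm 1 of [1] permits any unit vector for the infinite pole, including $p_1=e_1$, which gives $\Xi=0$. For any finite pole, (7) then forces $p\perp e_1$ and $\hat Ap=0$. So $Z_1=0$, contrary to [1, Theorem 6(b)]. The missing hypothesis is (16), which the rule of Section 3.2 enforces.

**Example 2 (infinite poles last).** Let $E=I_4$, $A=e_1e_2^\top+e_2e_3^\top$, $B=[e_3\ e_4]$ and $\mathfrak L=(-1,-2,\infty,\infty)$. The space $\mathcal N(\hat A-\lambda\hat E)$ is spanned by $(1,\lambda,\lambda^2,0)^\top$ and $e_4$.

The choice $p_1=(1,-1,1,0)^\top/\sqrt3$ is completable, with $s_1=0$. In the second step, the objective $\|v_S\|^2+\|v_T\|^2$ vanishes only for $p=\pm e_4$ among unit vectors, since $(1,-2,4,0)p_1\ne0$. But $\hat Ee_4=0$, so this step gives $s_1=-1$.

Thus unmodified stepwise minimization can fail with the infinite poles last, even from a completable form. The bound $r\ge q-1$ in Corollary 5(b) cannot be relaxed to $r\ge q-2$. The rule of Section 3.3 avoids this choice.

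**Example 3 (invariants do not suffice).** Let $E=I_3$, $A=e_1e_2^\top$ and $B=[e_2\ e_3]$. We seek a diagonalizable closed loop with poles $-1,-2,-2$. Consider two forms of order two, with the following eigenvectors.

| | pole $-1$ | pole $-2$ |
|---|---|---|
| first form | $(1,-1,0)^\top$ | $e_3$ |
| second form | $e_3$ | $(1,-2,0)^\top$ |

Their pairs $(S,T)$ are equivalent. Both leave the same $0\times1$ quotient pencil from $\mathbb R^3/\mathcal P$ to $\mathbb R/\mathcal R(\Xi)$. The first is completed by $(1,-2,0)^\top$. The second has $\mathcal P=\mathcal N(\hat A+2\hat E)$ and violates (17) at $\rho=0$.

**Example 4 (a defective pole).** Let $n=4$ and $m=2$. Prescribe one controllable real pole with $\nu=(3,1)$, and suppose that a Jordan chain of length two has been assigned, so that $\mu=(2,0)$.

For $\rho_2=0,1,2$, formula (12) gives $(c_1,c_2)=(2,1),(3,2),(3,3)$. By Theorem 6, a completion exists exactly when $z_{1,1},z_{1,2},z_{2,1}$ are independent and, together with $z_{1,3},z_{2,2}$, span $\mathbb C^4$.

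## 5 Conclusions

For S-controllable systems, two rank inequalities decide whether a partial Schur form can be completed with index at most one. Preserving them makes the Schur method feasible in every order. Under (H), the inequalities (17) decide completion with any prescribed Jordan structure, and one linear constraint per step makes almost every choice safe.

These results concern exact feasibility. They do not bound the final departure from normality or the effect of rounding on rank decisions. Such bounds remain to be investigated, as does completion with a pole that is both defective and uncontrollable.
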